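# Polynomial Mixing of Glauber Dynamics in Gaussian Spin Glasses on Bounded-Degree Graphs up to the Leading-Order AT Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Gaussian Edwards–Anderson model on an arbitrary graph of maximum degree $\Delta$, with coupling variance $\beta^2/\Delta$, $\beta\ge1$, and uniform field $h$. Put $b=\min(\beta,\sqrt\Delta)$. We prove that if $h\ge\beta\sqrt{2\log b+C\log\log(16b)}$, then with high probability Glauber dynamics mixes from every start in polynomial time, with an exponent depending on $\beta$ and $\Delta$. Under the same condition, the nearest-neighbor model on $\mathbb Z^d$ almost surely has a unique Gibbs measure, and its disorder-averaged correlations decay exponentially. For $\Delta\ge\beta^2$ and $\beta\to\infty$, this field is asymptotic to the de Almeida–Thouless (AT) line of the SK model, including the constant.

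## 1 Introduction

### 1.1 Main results

Let $G=(V,E)$ have $n\ge2$ vertices and maximum degree at most $\Delta\ge2$. For $ij\in E$ let $J_{ij}=J_{ji}=\beta g_{ij}/\sqrt\Delta$, where the $g_{ij}$ are independent standard Gaussians, and let $J_{ij}=0$ otherwise. The Edwards–Anderson measure is

$$\mu(x)\propto\exp\Big\{\frac12x^\top Jx+h\sum_ix_i\Big\},\qquad x\in\{\pm1\}^V.$$

Our standing assumption, with $C_0$ a sufficiently large universal constant, is

$$\beta\ge1,\qquad b:=\min(\beta,\sqrt\Delta),\qquad h\ge\beta\sqrt{2\log b+C_0\log\log(16b)}.\tag{1}$$

**Theorem 1.1** (Mixing on every graph). *Assume (1), and put $\kappa=C_0\beta\Delta^2\log\Delta$. For every $G$, with probability at least $1-C_0n^{-10}$,*

$$\mathrm{gap}_{\rm ct}(\mu)\ge n^{-\kappa},\qquad t^{\rm lazy}_{\rm mix}(\varepsilon)\le n^{\kappa}\Big(h+\log\frac1\varepsilon\Big)\quad\text{for all }\varepsilon\in(0,1).$$

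**Theorem 1.2** (Uniqueness on lattices). *Let $G=\mathbb Z^d$ and $\Delta=2d$, and assume (1). Almost surely there is exactly one infinite-volume Gibbs measure. For some $c=c(d,\beta)>0$, it satisfies*

$$\mathbb E\,|\mathrm{Cov}(x_u,x_v)|\le c^{-1}e^{-c\|u-v\|_1}.$$

The SK model is replica symmetric exactly up to the AT line [4, 5, 6], which satisfies $h^2=\beta^2(2\log\beta+O(1))$ as $\beta\to\infty$. Thus, to leading order, the mean-field line bounds the glassy region on every bounded-degree graph and in every dimension.

For $\beta\gg\sqrt\Delta$, condition (1) becomes $h^2\ge(1+o(1))\beta^2\log\Delta$ as $\Delta\to\infty$. This agrees with the nonrigorous cavity prediction for the zero-temperature AT point of the Bethe lattice; see [7].

We prove no converse. Whether a spin-glass phase survives in a field on $\mathbb Z^d$ remains debated [8]. Since $\kappa$ grows with $\Delta$, Theorem 1.1 concerns bounded degrees and does not contain the complete-graph theorem of [1].

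### 1.2 Earlier work and method

For the SK model, polynomial mixing in a strong field was proved in [2]. The note [1] obtained a constant gap at a large multiple of $\beta\sqrt{\log\beta}$, and [3] obtained $O(n\log n)$ mixing at that scale.

On general graphs, strong-field arguments freeze a spin whatever its neighbors do; see [9, 10] and, for random fields, [11, 12]. In the present model this requires $h$ of order $\beta\sqrt\Delta$. Spectral methods treat sparse random graphs at high temperature [13, 14]. Small disagreement components are used in [15] to prove weak Poincaré inequalities.

We start from the replica-pair comparison of [1], which builds on duplicate variables [16, 2]. On a bounded-degree graph it meets three obstacles.

1. The disagreement set of two replicas can percolate, and it contains strongly coupled regions at positive density. We prove a spectral criterion that tolerates such regions.
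2. The global deletion certificate of [1] does not control local structure. We instead equilibrate the pair around a large bad region, and show that either one replica can be improved locally or the other is atypical.
3. Near the AT field, minus spins are far more numerous than disagreements. We count disagreements directly, through a joint small-ball estimate for local fields.

Several ingredients adapt known ideas: Gaussian decoupling [17], separation of a bulk from defects [13], multiscale treatment of rare regions [18], dyadic test vectors [19], the sign-flip concentration argument of [20], tree charging as in [21], and counting spanning trees by degrees [22].

### 1.3 Organization

Section 2 fixes conventions. Section 3 proves a deterministic screening theorem. Section 4 contains the estimates on the disorder. Sections 5 and 6 prove Theorems 1.1 and 1.2.

## 2 Preliminaries

### 2.1 Heat-bath Glauber dynamics

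For a full-support measure $\nu$ on a hypercube, the rate-one heat-bath Dirichlet form is

$$\mathcal E_\nu(f)=\sum_i\mathbb E_\nu\mathrm{Var}_\nu(f\mid x_{-i})=\sum_{\{x,x'\}}\frac{\nu(x)\nu(x')}{\nu(x)+\nu(x')}[f(x)-f(x')]^2,$$

where the last sum is over hypercube edges. The *Poincaré constant* $1/\mathrm{gap}_{\rm ct}(\nu)$ is the least $\Pi$ with $\mathrm{Var}_\nu\le\Pi\,\mathcal E_\nu$. The lazy random-scan chain satisfies

$$t^{\rm lazy}_{\rm mix}(\varepsilon)\le1+2n\Pi\log\frac1{\varepsilon\nu_{\min}}.\tag{2}$$

### 2.2 Graphs and Ising measures

Write $\mathcal N(v)$ for the set of neighbors of $v$, and $\mathcal N[B]$ for $B$ together with its neighbors. Let $\mathrm{len}(B)$ be the least number of edges in a connected subgraph containing $B$.

For a symmetric matrix $A$ supported on $E$, an *$A$-measure on $S\subseteq V$* is a measure

$$\nu(z)\propto\exp\{\tfrac12z^\top A_Sz+\zeta^\top z\},\qquad z\in\{\pm1\}^S,$$

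where $A_S$ is the principal submatrix and the field $\zeta$ is arbitrary. Conditioning on some spins gives another $A$-measure. Vectors are extended by zero. We write $x^P$ for $x$ with the spins in $P$ flipped. The *maximal correlation* $\rho(B,B')$ is the largest correlation between a function of $z_B$ and a function of $z_{B'}$.

### 2.3 Replica-pair measures

Let $\pi$ be $\mu$ with an additional field $\zeta$, and let $X\sim\pi$ and $Y\sim\mu$ be independent. Put $Z=(X-Y)/2$ and $D=\operatorname{supp}Z$. Let $K\subseteq D$ be a function of $D$, and set $D'=D\setminus K$ and $\mathcal F=\sigma(X+Y,Z_K)$. The next lemma restates the comparison of [1].

**Lemma 2.1.** *Given $\mathcal F$, the law of $Z_{D'}$ is the $2J$-measure on $D'$ with field $2JZ_K+\zeta$. If $\zeta=0$ and these measures have Poincaré constant at most $\Pi$, then*

$$\mathbb E\,\mathrm{Var}(f(X)\mid\mathcal F)\le\Pi\,\mathcal E_\mu(f).$$

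*Proof.* At $(c+z,c-z)$, the sum of the two Hamiltonians is $z^\top Jz+\zeta^\top z$ plus a function of $c$. This proves the first claim. The conditional Poincaré inequality gives the bound $\Pi\sum_i\mathbb E\,\mathrm{Var}(f(X)\mid X+Y,X_{-i})$. Dropping $X+Y$ from the conditioning can only increase each term. □

### 2.4 Imported inequalities

**Proposition 2.2** (Eldan–Koehler–Zeitouni [23]). *If $\|A_S\|_{\rm op}<1/2$, every $A$-measure on $S$ has Poincaré constant at most $(1-2\|A_S\|_{\rm op})^{-1}$.*

**Proposition 2.3** (Brascamp–Lieb [24]). *For a probability density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, one has $\mathrm{Var}F\le\mathbb E[\nabla F^\top(\nabla^2\Phi)^{-1}\nabla F]$.*

We also use three standard facts. Poincaré inequalities tensorize. Adding a function of oscillation $a$ to a Hamiltonian multiplies the Poincaré constant by at most $e^a$. A $\sigma$-Lipschitz function $F$ of standard Gaussians satisfies $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2\sigma^2/2}$.

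## 3 The abstract screening theorem

### 3.1 The three certificates

Fix $D\subseteq V$, a symmetric matrix $A$ supported on $E$, and a *mass* $m:V\to\{0,1,2,\dots\}$. Vertices of positive mass are *centers*. Let $U$ be the set of vertices of $D$ at distance at least two from all centers. Fix $W\ge1$ and an integer $L\ge1$, and put

$$R=\lceil\log_2(16W)\rceil,\qquad\Lambda=24R.\tag{3}$$

**Assumption 3.1.**

- (H1) $\|A_U\|_{\rm op}\le1/16$.
- (H2) $\sum_{i\in\mathcal N[c]}\sum_j|A_{ij}|\le Wm(c)$ for every center $c$.
- (H3) Every connected subgraph with at most $4\Lambda L$ edges has mass at most $L$.

Cutting a tour of a tree into walks of length $4\Lambda L$, we see that (H3) implies

$$m(B)\le L+\frac{\mathrm{len}(B)}{2\Lambda}\qquad(B\subseteq V).\tag{4}$$

In particular, $\mathrm{len}(B)\le\Lambda m(B)$ forces $m(B)\le2L$.

A vertex $v$ is *screened* if $\mathrm{len}(B\cup\{v\})>\Lambda m(B)$ for every nonempty set $B$ of centers. Screened vertices of $D$ lie in $U$.

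### 3.2 Cutting along a weak interface

Let $\chi(S,T)$ be the supremum of $\mathrm{Var}(u^\top z)$ over $A$-measures on subsets of $S$ and unit vectors $u$ supported on $T$. Let $\Pi(S)\ge1$ be the least common bound on the Poincaré constants of these measures.

**Lemma 3.2** (Cut lemma). *Let $S=S'\sqcup S''$. Let $F\subseteq S\cap T$ contain both endpoints of every edge between $S'$ and $S''$. Suppose $\|A_F\|_{\rm op}\le1/16$ and $\chi(S',T),\chi(S'',T)\le\chi\le2$. Then:*

1. *$\chi(S,T\setminus F)\le\chi$.*
2. *$\rho(S',S'')\le1/4$ for every $A$-measure on a subset of $S$.*
3. *$\Pi(S)\le\frac43\max(\Pi(S'),\Pi(S''))$.*

*Proof.* The hypotheses pass to subsets, so consider a measure on $S$. Let $A^\times$ be the part of $A$ joining $S'$ to $S''$. Its norm is at most $1/16$, so $Q=A^\times+I_F/16$ satisfies $0\preceq Q\preceq I_F/8$.

Let $\varphi=Q^{1/2}z+g$, with $g$ an independent standard Gaussian vector. Given $\varphi$, the law of $z$ is a product of $A$-measures on $S'$ and $S''$. Its covariance $\Sigma=\Sigma(\varphi)$ on $S\cap T$ therefore satisfies $0\prec\Sigma\preceq\chi I$. The negative log-density of $\varphi$ has Hessian $I-Q^{1/2}\Sigma Q^{1/2}\succeq\frac34I$, and

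$$\nabla\mathbb E[f\mid\varphi]=Q^{1/2}\,\mathrm{Cov}(f,z\mid\varphi).$$

For $u$ supported on $S\cap T$, Proposition 2.3 and the Woodbury identity give

$$\mathrm{Var}(u^\top z)\le\mathbb E\,u^\top(\Sigma^{-1}-Q)^{-1}u\le u^\top(\chi^{-1}I-I_F/8)^{-1}u.$$

This proves 1.

For general $f$, we have $\|\nabla\mathbb E[f\mid\varphi]\|^2\le\frac14\mathrm{Var}(f\mid\varphi)$. Hence $\mathrm{Var}\,\mathbb E[f\mid\varphi]\le\frac13\mathbb E\,\mathrm{Var}(f\mid\varphi)$, or equivalently $\mathrm{Var}\,\mathbb E[f\mid\varphi]\le\frac14\mathrm{Var}f$. Conditional independence and Cauchy–Schwarz give 2.

By 2, the sum of the conditional expectations given $z_{S'}$ and given $z_{S''}$ has norm at most $5/4$ on centered functions. Thus

$$\mathrm{Var}f\le\tfrac43\big[\mathbb E\,\mathrm{Var}(f\mid z_{S'})+\mathbb E\,\mathrm{Var}(f\mid z_{S''})\big],$$

which proves 3. □

### 3.3 Islands and contracted distances

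Partition the centers greedily into *islands*. At each step remove a set $I$ of remaining centers of largest mass subject to

$$\mathrm{len}(I)\le\Lambda\big(m(I)-\sqrt{m(I)}\big).\tag{5}$$

Singletons satisfy (5). No union of two or more islands does, because it was available when the first of them was chosen.

An island has *level* $\ell$ if $4^\ell\le m(I)<4^{\ell+1}$. Put $R_\ell=2^\ell R$ and $O_0=\varnothing$. Let $\mathrm{dist}_\ell$ be the path distance in which an edge has length one if both endpoints lie outside $O_\ell$, and length zero otherwise. Define

$$O_{\ell+1}=O_\ell\cup\{v:\mathrm{dist}_\ell(v,I)\le R_\ell+1\text{ for some island }I\text{ of level }\ell\}.$$

**Lemma 3.3** (Geometry of islands). *Assume (H3). For every $\ell$:*

1. *Distinct islands $I',I''$ of level $\ell$ satisfy $\mathrm{dist}_\ell(I',I'')>3R_\ell$.*
2. *No screened vertex lies in $O_\ell$.*
3. *$\mathrm{dist}_\ell(v,v')\ge\frac12\mathrm{dist}(v,v')-\Lambda L$ for all $v,v'$.*

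*Proof.* We claim that for nonempty $B,B'$ there is a family $\mathcal I$ of islands of level below $\ell$ such that

$$\mathrm{len}\Big(B\cup B'\cup\bigcup\mathcal I\Big)\le\mathrm{len}(B)+\mathrm{len}(B')+\mathrm{dist}_\ell(B,B')+\Lambda\sum_{I\in\mathcal I}\Big(m(I)-\tfrac12\sqrt{m(I)}\Big).\tag{6}$$

Start with the one-edge tree on the nodes $B,B'$, and descend through $j=\ell-1,\dots,0$. At step $j$, realize each tree edge by a $\mathrm{dist}_{j+1}$-geodesic. Delete from these paths the edges whose $\mathrm{dist}_j$-length exceeds their $\mathrm{dist}_{j+1}$-length. Both endpoints of a deleted edge are within $\mathrm{dist}_j$-distance $R_j+2$ of one island of level $j$. Add that island as a node.

The remaining path segments, including trivial ones, define a connected multigraph on the nodes. The $\mathrm{dist}_j$-distance between adjacent nodes exceeds the length of their segment by at most $2(R_j+2)\le3R_j$. Pass to a spanning tree. If $p_j$ islands have been added so far, this tree has $p_j+1$ edges. The total length has therefore increased by at most $6R_jp_j$; there is no increase when $p_j=0$.

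Summing over $j$, the increase is at most $12R\sum_I\sqrt{m(I)}=\frac\Lambda2\sum_I\sqrt{m(I)}$. Connecting each node internally and using (5) proves (6).

For 1, apply (6) to $I',I''$, of masses $m',m''$. The resulting union, of mass $M$, violates (5). Hence

$$\mathrm{dist}_\ell(I',I'')>\Lambda\Big(\sqrt{m'}+\sqrt{m''}+\tfrac12\sum_I\sqrt{m(I)}-\sqrt M\Big).$$

Since $m(I)\le m'+m''$, concavity gives $\sqrt M\le\sqrt{m'+m''}+\frac12\sum_I\sqrt{m(I)}$. The right side above is therefore at least $\Lambda(2-\sqrt2)2^\ell>3R_\ell$.

For 2, a vertex $v\in O_\ell$ satisfies $\mathrm{dist}_j(v,I')\le R_j+1\le\Lambda\sqrt{m(I')}$ for some island $I'$ of some level $j$. By (6) for $\{v\}$ and $I'$, it is not screened.

For 3, apply (6) to $\{v\},\{v'\}$ and bound the total mass by (4). □

### 3.4 Main theorem

**Theorem 3.4** (Screening). *Under Assumption 3.1, every $A$-measure on $D$ has the following properties.*

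1. *Its Poincaré constant is at most $e^{25WL}$.*
2. *$\mathrm{Var}(u^\top z)\le2\|u\|^2$ whenever $u$ is supported on screened vertices.*
3. *$\rho(B,B')\le4^{\Lambda L-\mathrm{dist}(B,B')/2}$ for all $B,B'$.*

*Proof.* Let $S_\ell$ be the union of $U$ and the sets $D\cap\mathcal N[I]$ over islands of level below $\ell$. Then $S_\ell\setminus O_\ell\subseteq U$. Put $\chi_\ell=\chi(S_\ell,V\setminus O_\ell)$ and $\Pi_\ell=\Pi(S_\ell)$. Proposition 2.2 gives $\chi_0,\Pi_0\le8/7$. Suppose inductively that $\chi_\ell\le2$.

*Decay at level $\ell$.* Every $A$-measure on a subset of $S_\ell$ satisfies

$$\rho(B,B')\le4^{-\mathrm{dist}_\ell(B,B')}.\tag{7}$$

To see this, let $\psi=\mathrm{dist}_\ell(B,\cdot)$. Edges between $\{\psi\le r\}$ and $\{\psi>r\}$ avoid $O_\ell$, so Lemma 3.2 applies to this cut. Conditioning a function of the spins in $\{\psi\le r\}$ on those in $\{\psi>r\}$ divides its variance by at least $16$. By the Markov property, the result depends only on the spins in $\{\psi=r+1\}$. Iterating gives (7).

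*One island.* For $I$ of level $\ell$, let $\hat I=\{v\in S_{\ell+1}:\mathrm{dist}_\ell(v,I)\le R_\ell\}$. By Lemma 3.3, these sets are disjoint and nonadjacent, and $\hat I\setminus\mathcal N[I]\subseteq S_\ell$.

Consider an $A$-measure on a subset of $\hat I$, and a unit vector $u$ supported at $\mathrm{dist}_\ell$-distance $R_\ell$ from $I$. Given the spins in $\mathcal N[I]$, the variance of $u^\top z$ is at most $\chi_\ell$. Those spins act on the rest through a field $\zeta$ with $\|\zeta\|_1\le W4^{\ell+1}$, supported within distance two of $I$.

Switch this field on linearly. The derivative of the mean of $u^\top z$ is $\mathrm{Cov}(u^\top z,\zeta^\top z)$. By (7), its absolute value is at most $\sqrt2\,W4^{\ell+1}4^{2-R_\ell}$. Since $2^R\ge16W$ and $R_\ell\ge R+4\ell$, the law of total variance gives

$$\mathrm{Var}(u^\top z)\le\chi_\ell+2^{13}W^216^{\ell-R_\ell}\le\chi_\ell+8^{-\ell-1}.$$

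Removing all couplings that touch $\mathcal N[I]$ also shows that $\Pi(\hat I)\le e^{2W4^{\ell+1}}\Pi_\ell$.

*Gluing.* Apply Lemma 3.2 to $S'=\bigcup\hat I$ and $S''=S_{\ell+1}\setminus S'\subseteq S_\ell$. The set $F$ of endpoints of crossing edges lies in $U\cap(O_{\ell+1}\setminus O_\ell)$. Take $T=F\cup(V\setminus O_{\ell+1})$. Measures on $S'$ factor over the islands, so

$$\chi_{\ell+1}\le\chi_\ell+8^{-\ell-1},\qquad\Pi_{\ell+1}\le\tfrac43e^{2W4^{\ell+1}}\Pi_\ell.$$

These bounds keep $\chi_\ell$ below $9/7$, so the hypothesis $\chi\le2$ of Lemma 3.2 holds at every step.

All islands have mass at most $2L$. Thus $S_\ell=D$ once the levels with $4^\ell\le2L$ have been treated, and multiplying the bounds proves 1. Claims 2 and 3 follow from Lemma 3.3 and (7). □

## 4 Probabilistic verification toolbox

### 4.1 Parameters

Put $\lambda=\lambda_0+\log b$, where $\lambda_0$ is a large universal constant. Unnumbered constants $C$ are universal and independent of $\lambda_0$. The universal constants $\lambda_0,C_1,C_2,C_0$ are chosen in this order.

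Fix an integer $L\ge10\log n$, and put $W=\lambda\beta\Delta^2$. There are two regimes.

- *High degree*, $\Delta\ge\beta^2\lambda^{13}$. Set $k=\lfloor\Delta/(\beta^2\lambda^3)\rfloor$ and define $\Lambda$ by (3).
- *Low degree*, $\Delta<\beta^2\lambda^{13}$. Set $k=\Lambda=1$.

Let $\delta=k/\Delta$ and $s=kL$. In both regimes,

$$\delta^{-1}\le b^2\lambda^{13},\qquad\log(4/\delta)\le3\lambda.\tag{8}$$

In high degree we have $b=\beta$, $k\ge\lambda^{10}-1$, and $W\le\Delta^3$. Since $\log(\Delta+1)\le\log k+3\lambda\le k^{1/8}$, this gives

$$\beta\le e^\lambda,\qquad\beta^2\delta\le\lambda^{-3},\qquad1+\Lambda\log(\Delta+1)\le k^{1/3}.\tag{9}$$

A set is *sparse* if it has fewer than $k$ vertices in every $\mathcal N[v]$. In low degree only the empty set is sparse.

### 4.2 A counting lemma for droplets

A *chain* is the vertex set of a sequence of $L$ vertices with consecutive distances at most $\Lambda$. There are at most $n(\Delta+1)^{\Lambda L}$ chains, which is at most $e^{k^{1/3}L}$ in high degree.

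A *packet* is a set of at most $s$ vertices contained in $\mathcal N[\Gamma]$ for some chain $\Gamma$. Each chain gives at most $(2e/\delta)^s$ packets, so

$$\tau:=L+\log\#\{\text{packets}\}\le C\lambda s.$$

In high degree, a *droplet* is a set $K\subseteq\mathcal N[\Gamma_1\cup\dots\cup\Gamma_p]$ with $|K|\ge ps/22$, for some $p\ge1$ and chains $\Gamma_a$. In low degree, a droplet is a nonempty set all of whose connected components have at least $L$ vertices.

In both cases $N:=|K|\ge L$, and $K$ can be partitioned into at most $23N/s$ packets. In low degree this follows by touring a spanning tree of each component. Fix such a partition for every droplet. Define

$$\epsilon_i=\frac{|\mathcal N(i)\cap K|}\Delta,\qquad\alpha_i=\sqrt{\epsilon_i+\delta},\qquad\mathcal H(K)=\sum_{i\in K}\log\frac4{\alpha_i^2}\in[N\log2,\,3\lambda N].$$

**Lemma 4.1.** *Summing over droplets of size $N$, one has $\sum_K\prod_{i\in K}\alpha_i^2\le C^N$.*

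*Proof.* Order $K$ uniformly at random, and let $d_i$ count the earlier neighbors of $i$. Then $d_i$ is uniform on $\{0,\dots,\Delta\epsilon_i\}$. So $d_i+k$ stochastically dominates a uniform variable on $[0,\Delta\alpha_i^2]$, and $\mathbb E\log(d_i+k)\ge\log(\Delta\alpha_i^2)-1$. Hence, for some order,

$$\prod_{i\in K}\alpha_i^2\le(e/\Delta)^N\prod_{i\in K}(d_i+k)\le(e/\Delta)^N\sum_{\mathcal T}k^{\#\mathrm{roots}(\mathcal T)},$$

where $\mathcal T$ ranges over rooted spanning forests of $K$. By breadth-first exploration, $G$ has at most $\binom{\Delta N}{N-r}\le e^N\Delta^{N-r}$ forests with $N$ vertices and $r$ prescribed roots.

In high degree, there are at most $C^N$ choices of $p\le22N/s$ chains. The roots lie in a set of size at most $2\Delta Lp\le44N/\delta$. The sum of $\delta^r$ over root sets is therefore at most $e^{44N}$, which proves the claim.

In low degree, $k=1$. Every rooted forest arises from a maximal spanning forest by deleting edges and marking roots, which can be done in at most $4^N$ ways. A maximal forest has at most $N/L$ components, and $n^{N/L}\le e^N$. The claim follows again. □

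### 4.3 Sparse submatrices away from rare centers

The next bound must carry no logarithm of $\Delta$, since (1) is uniform in the degree.

**Lemma 4.2.** *In high degree there is a set $\mathcal C=\mathcal C(J)\subseteq V$ such that:*

1. *$\|2J_U\|_{\rm op}\le1/16$ for every sparse $U$ disjoint from $\mathcal N[\mathcal C]$.*
2. *$\mathbb E\exp\{\sqrt k\,|\mathcal C\cap\Gamma|/8\}\le e^{|\Gamma|}$ for every $\Gamma\subseteq V$.*

*Proof.* Write $J=\beta(M+M^\top)$ with $M$ upper triangular, and put $\eta=\lambda\sqrt\delta$.

*Violations.* Let $w$ have entries in $\{0,\pm1,\pm2,\pm4,\dots\}$ and support $I$. Let $\sigma$ have entries in $\{0,\pm1\}$ and support $S$. Put

$$\omega_j=\frac1\Delta\sum_{i\in\mathcal N(j)}w_i^2,\qquad\Psi(w)=\sum_{j\in V}\min(\omega_j^2,1),\qquad\Theta=|S|+\|w\|_1+\Psi(w).$$

Call $(w,\sigma)$ a *violation* if

$$\sigma^\top Mw>\eta\Big(\Theta+\delta^{-1}\sum_{j\in S}\omega_j\Big).\tag{10}$$

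It is *minimal* if setting coordinates to zero produces no other violation. This event depends only on the columns of $M$ indexed by $I$.

In a minimal violation, $|(M^\top\sigma)_i|>\eta$ for $i\in I$ and $|(Mw)_j|>\eta$ for $j\in S$. In particular, every $j\in S$ has a neighbor in $I$, and $n_i:=|\mathcal N(i)\cap S|\ge1$ for $i\in I$. Moreover, $I$ is connected by steps of length at most two, since otherwise both sides of (10) would split additively.

Gaussian tails, applied to (10), to the columns, and to the rows, bound the probability $p(w,\sigma)$ of being a minimal violation by each of

$$e^{-2\lambda^2\Theta},\qquad\prod_{i\in I}e^{-\lambda^2k/(2n_i)},\qquad\prod_{j\in S}e^{-\lambda^2\delta/(2\omega_j)}.$$

*Skeletons.* Sample $S_0\subseteq S$ at rate $k^{-1/2}$. Let $I_0$ consist of the $i\in I$ with $|\mathcal N(i)\cap S_0|<n_i/(2\sqrt k)$. By Chebyshev's inequality, $i\in I_0$ with probability at most $4\sqrt k/n_i$. For each pair $(w,\sigma)$ we may thus fix an outcome with

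$$q:=|S_0|+|I_0|\le k^{-1/2}\Big(|S|+4\sum_{i\in I}k/n_i\Big).$$

The *skeleton* $\Sigma=S_0\cup I_0$ satisfies $I\subseteq\mathcal N[\Sigma]$, and it is connected by steps of length at most four. The geometric mean of the three probability bounds gives

$$p(w,\sigma)\le e^{-\sqrt kq}\,e^{-\Psi(w)}\prod_{j\in S}e^{-10\lambda-\delta/\omega_j}\prod_{i\in I}e^{-10\lambda|w_i|-k/n_i}.$$

We sum this with $(S_0,I_0)$ fixed. For $i\in I_0$, bound $e^{-k/n_i}$ by one. For $i\notin I_0$, bound it by $n_i/k\le2|\mathcal N(i)\cap S_0|/\sqrt k$. These last bounds sum over $V$ to at most $2\sqrt kq/\delta$.

By (8), $2e^{-10\lambda-\delta/\omega}\le\min(\omega^2,1)$, so the sum over $\sigma$ contributes at most $e^{\Psi(w)}$. Since $\sum_{w_i\ne0}e^{-10\lambda|w_i|}\le\delta/4$, the sum over $w$ then contributes at most $e^{\sqrt kq/2}$. The total is at most $e^{-\sqrt kq/2}$.

At most $(3e(\Delta+1)^4)^r\le e^{\sqrt kr/8}$ pairs $(S_0,I_0)$ have a skeleton of size $r$ containing a given vertex $v$. Therefore

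$$\sum_{(w,\sigma):\,v\in\Sigma}p(w,\sigma)\,e^{\sqrt k|\Sigma|/4}\le1.$$

Choose a maximal family of minimal violations with disjoint sets $I$, and let $\mathcal C_M$ be the union of their skeletons. Events with disjoint $I$ are independent, so summing over possible families gives

$$\mathbb Ee^{\sqrt k|\mathcal C_M\cap\Gamma|/4}\le\prod_{(w,\sigma):\,\Sigma\cap\Gamma\ne\varnothing}\big(1+p(w,\sigma)e^{\sqrt k|\Sigma|/4}\big)\le e^{|\Gamma|}.$$

Repeat the construction for $M^\top$, and put $\mathcal C=\mathcal C_M\cup\mathcal C_{M^\top}$. Cauchy–Schwarz proves 2.

*The norm.* Let $U$ be as in 1. By maximality, neither $M$ nor $M^\top$ has a violation with $I\subseteq U$. By rounding and bilinearity, it suffices to bound $v^\top Mu$ for vectors supported on $U$, of norm at most two, whose nonzero entries are signed powers of two.

The terms with $|u_i|\ge|v_j|$ sum to $\sum_{l\in\mathbb Z}4^l\sigma_l^\top Mw_l$, where

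$$\sigma_l=\operatorname{sgn}(v)\mathbf 1_{|v|=2^l},\qquad w_l=2^{-l}u\,\mathbf 1_{|u|\ge2^l}.$$

Let $\bar\omega_j=\Delta^{-1}\sum_{i\in\mathcal N(j)}u_i^2$. Summing geometric series,

$$\sum_l4^l\|\sigma_l\|_1=\|v\|^2,\qquad\sum_l4^l\|w_l\|_1\le2\|u\|^2,\qquad\sum_l4^l\Psi(w_l)\le\tfrac83\sum_j\bar\omega_j\le\tfrac83\|u\|^2.$$

The last term in the parentheses of (10) contributes at most $\delta^{-1}\sum_{j\in U}\bar\omega_j\le\|u\|^2$, by sparsity. Hence these terms of $v^\top Mu$ total at most $27\eta$. The remaining terms are handled by $M^\top$. By (9), $\|2J_U\|_{\rm op}\le216\beta\eta\le216\lambda^{-1/2}\le1/16$. □

### 4.4 Small local fields

Put $t^2=2\log b+C_2\log\lambda$ and $\phi=e^{-t^2/2}$. For large $C_2$, (8) gives $\phi\le\sqrt\delta$, $\log(4/\delta)\le t^2$, and

$$\gamma:=5t^3\phi\,\delta^{-1/2}+t^2e^{-t^2/8}\le\lambda^{-C_2/10}.$$

For large $C_0$, condition (1) implies $h\ge\max(\beta t,t^2)$. For a droplet $K$ and $i\in K$, define the normalized outside field

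$$\xi_i(y)=\frac1\beta\Big|h+\sum_{j\notin K}J_{ij}y_j\Big|.$$

**Lemma 4.3** (Joint small-ball bound). *Let $K^\circ\subseteq K$, and let $w_i\ge\alpha_i$ for $i\in K^\circ$. Then*

$$\mathbb E\,\mu(\xi_i\le w_i\text{ for all }i\in K^\circ)\le2^{N}\gamma^{\#\{i:\,w_i\le t/2\}}\prod_{i\in K^\circ}w_i^2.$$

*Proof.* Put $u=h/\beta\ge t$.

*Minus spins.* For $T\subseteq K^\circ$, let $v_i'=|\mathcal N(i)\setminus T|/\Delta$. Write

$$\frac{\mu(y_T\equiv-1)}{\mu(y_T\equiv1)}=e^{-2h|T|+F}.$$

Given the other couplings, $F$ is an odd function of the Gaussians on edges leaving $T$. Its squared Lipschitz constant is at most $4\beta^2\sum_Tv_i'$. For $\theta\in[0,1]$, the inequality $\min(1,a)\le a^\theta$ therefore gives

$$\mathbb E\mu(y_T\equiv-1)\le\prod_{i\in T}e^{-2\theta h+2\theta^2\beta^2v_i'}.$$

If $t\le2\beta$, take $\theta=t/(2\beta)$ and use $ue^{-tu}\le te^{-t^2}$. Otherwise take $\theta=1$, so that each factor is at most $e^{-3h/2}\le h^{-1}e^{-t^2}$. In either case,

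$$\mathbb E\mu(y_T\equiv-1)\le\prod_{i\in T}\frac tu\,\phi^{2-v_i'}.\tag{11}$$

*Monotonicity.* Fix $y$. The variables $G_i=\beta^{-1}y_i\sum_{j\notin K}J_{ij}y_j$, $i\in K^\circ$, are independent centered Gaussians of variance $v_i=|\mathcal N(i)\setminus K|/\Delta$. The weight $\mu(y)$ increases in every $J_{ij}y_iy_j$, so $\mathbb E[\mu(y)\mid(G_i)]$ increases in every $G_i$.

The condition $\xi_i\le w_i$ places $G_i$ in the interval $I_i$ with midpoint $-uy_i$ and radius $w_i$. Conditioning on $G_i\ge\min I_i$ gives a stochastically larger law than conditioning on $G_i\in I_i$. It follows that

$$\mathbb E\big[\mu(y)\mathbf 1\{\xi_i\le w_i\ \forall i\}\big]\le\mathbb E\mu(y)\prod_ir_i,\qquad r_i=\frac{\mathbb P(G_i\in I_i)}{\mathbb P(G_i\ge\min I_i)},$$

with $0/0=0$. Sum over the $y$ whose minus set in $K^\circ$ is $T$, and apply (11). Each plus vertex contributes $r_i$. Each minus vertex contributes $r_i(t/u)\phi^{2-v_i'}\le\phi$.

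*The individual factors.* If $w_i>t/2$, the factor is at most $1\le w_i^2$. If $1/t<w_i\le t/2$, it is at most $e^{-t^2/8}\le\gamma w_i^2$. If $w_i\le1/t$, there are three cases.

- For a plus vertex, the denominator of $r_i$ is at least $1/2$. On $I_i$, the density of $G_i$ is at most the standard Gaussian density at $t-1/t$. Thus $r_i\le5w_i\phi$.
- For a minus vertex with $v_i\ge t^{-2}$, the hazard rate of $G_i$ at $x$ is at most $(1+x_+)/v_i$. Thus $r_i\le4w_iut^2$, and the factor is at most $4t^3w_i\phi$.
- For a minus vertex with $v_i<t^{-2}$, we have $v_i'\le v_i+\epsilon_i\le2t^{-2}$. The factor is at most $e\phi^2\le ew_i\phi$.

Each of these is at most $5t^3\phi w_i\le\gamma w_i^2$, since $w_i\ge\sqrt\delta$. Summing over $T$ completes the proof. □

Let $\mathcal Y$ be the set of *soft* configurations: those $y$ for which some droplet $K$ and some $K^\circ\subseteq K$ satisfy

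$$|K\setminus K^\circ|\le\frac N\lambda,\qquad\sum_{i\in K^\circ}\frac{\xi_i}{\alpha_i}\le\lambda^8N,\qquad\sum_{i\in K^\circ}\xi_i\le C_1\sqrt{N\mathcal H(K)}.\tag{12}$$

The constant $C_1\ge1$ is fixed in Lemma 5.3, independently of $C_2$ and $h$.

**Lemma 4.4.** $\mathbb E\mu(\mathcal Y)\le e^{-2L}$.

*Proof.* Let $c_1=(20C_1)^{-2}$. We first show that (12) forces $\xi_i\le t/4$ for at least $c_1N$ indices in $K^\circ$.

Suppose $2c_1N$ indices in $K^\circ$ have $\alpha_i\le c_1\lambda^{-8}$. By the second condition in (12), at least $c_1N$ of them have $\xi_i\le1$. Otherwise, for large $C_2$,

$$\mathcal H(K)/N\le2c_1t^2+3+\log(4\lambda^{16}/c_1^2)\le3c_1t^2.$$

The third condition then gives $\sum\xi_i\le tN/8$, so at most $N/2$ indices have $\xi_i>t/4$. This proves the claim.

Now put $n_i=\lfloor\xi_i/\alpha_i\rfloor+1$ and $w_i=n_i\alpha_i$. Then $\sum n_i\le2\lambda^8N$, and $w_i\le t/2$ for at least $c_1N$ indices. Over all such integer vectors,

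$$\sum\prod_in_i^2\le e^{2N}\Big(\sum_{a\ge1}a^2e^{-a/\lambda^8}\Big)^N\le(C\lambda^{24})^N.$$

By (8), $\prod_{K^\circ}\alpha_i^2\le e^{3N}\prod_K\alpha_i^2$. Lemmas 4.1 and 4.3, with a union bound over $K^\circ$, bound the contribution of droplets of size $N$ by $(C\lambda^{24}\gamma^{c_1})^N$. This is at most $e^{-3N}$ for large $C_2$. Sum over $N\ge L$. □

## 5 Application I: mixing on bounded-degree graphs

### 5.1 Good disorder

Let $\mathsf J(c)=\sum_{i\in\mathcal N[c]}\sum_j|J_{ij}|$, and put $\mathcal C=\varnothing$ in low degree.

Consider a droplet $K$ with its packets $P_a$, a subset $T\subseteq K$, signs $x\in\{\pm1\}^K$, and either of the weights $\theta_i\equiv1$ or $\theta_i=1/\alpha_i$. Put $P_{a,r}=\{i\in P_a\cap T:\theta_i>r\}$ and

$$Q(K,T,x,\theta)=\sum_a\int_0^\infty\sum_{i\in P_{a,r}}\ \sum_{j\in K\setminus P_{a,r}}J_{ij}x_ix_j\,dr.$$

**Lemma 5.1.** *With probability at least $1-Ce^{-L}$, the following hold.*

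- (G1) *Every chain $\Gamma$ has $|\mathcal C\cap\Gamma|\le L/50$ and $\sum_{c\in\Gamma}\mathsf J(c)\le WL/200$.*
- (G2) *For every droplet $K$, every $a\in\{-3,\dots,3\}^K$, and every sparse $U$ disjoint from $K$,*
$$\sum_{j\in U}\min\big(|(Ja)_j|,(Ja)_j^2\big)\le\lambda N.$$
- (G3) *$Q(K,T,x,\theta)\le C\beta\sqrt{N\mathcal H(K)}$ for all choices of the arguments.*
- (G4) *$\mu(\mathcal Y)\le e^{-L}$.*

*Proof.* The first part of (G1) follows from Lemma 4.2 and a union bound over $e^{k^{1/3}L}$ chains. The sum in the second part has mean at most $2\beta\Delta^{3/2}L$ and squared Lipschitz constant at most $8\beta^2\Delta^2L$. It exceeds $WL/200$ with probability at most $e^{-\lambda^2\Delta^2L/C}$. In either regime there are at most $e^{3\Delta L}$ chains.

Condition (G2) is empty in low degree. In high degree, fix $K$ and $a$, and let $F$ be the maximum of the left side over $U$. We have $\sum_{j\in U}\epsilon_j\le\delta N$ and $\sum_{j\in V}\epsilon_j\le N$. Hence (9) gives

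$$\mathbb EF\le N+\sum_j\mathbb E\big((Ja)_j^2-\epsilon_j/\delta\big)_+\le N+\beta^2N\,\mathbb E(9g^2-\lambda^3)_+\le2N,$$

where $g$ is a standard Gaussian. For each $U$, the sum involves at most $kN$ couplings. So $F$ has squared Lipschitz constant at most $36\beta^2\delta N\le N$, and $\mathbb P(F>\lambda N)\le e^{-(\lambda-2)^2N/2}$. By Lemma 4.1, there are at most $(C/\delta)^N\le e^{4\lambda N}$ choices of $(K,a)$.

Each $Q$ is a centered Gaussian of variance at most $2\beta^2\sum_K\theta_i^2\epsilon_i\le2\beta^2N$. Since $\sum_{|K|=N}e^{-\mathcal H(K)}\le C^N$ and $\mathcal H(K)\ge N\log2$, a union bound proves (G3).

Lemma 4.4 and Markov's inequality give (G4). □

For the rest of this section, fix disorder satisfying (G1)–(G4).

### 5.2 Pinning the large bad regions

**Lemma 5.2.** *For every $D\subseteq V$ there is $K=K(D)\subseteq D$ such that, with $D'=D\setminus K$:*

1. *Every $2J$-measure on $D'$ satisfies conclusions 1 and 3 of Theorem 3.4.*
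2. *If $B$ meets $K$, there is a droplet $K'$ with $K\cap B\subseteq K'\subseteq K$, all of whose vertices are within distance $9\Lambda L$ of $B$. In particular, $K$ is empty or a droplet.*
3. *For every droplet $K'\subseteq K$ and all signs $z_{K'}$, the $2J$-measure on $D'$ with field $2Jz_{K'}$ gives probability at least $3/4$ to*
$$\sum_{i\in K'}|(Jz_{D'})_i|\le2\lambda|K'|.$$

*Proof.* In low degree, let $K$ be the union of the components of $D$ with at least $L$ vertices. Measures on $D'$ factor over components with fewer than $L$ vertices. Each such component is covered by two chains, so (G1) and bounded perturbation give 1. For 2, take the vertices joined to $K\cap B$ by a path in $K$ of length at most $L$. The sum in 3 vanishes.

Now assume high degree.

*Masses.* While some $\mathcal N[c]$ contains $k$ unmarked vertices of $D$, mark $k$ of them and give $c$ one unit of mass. Call the resulting mass $m_1$. The unmarked vertices of $D$ form a sparse set. Put

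$$m_2(c)=\mathbf 1_{\mathcal C}(c)+\lfloor4\mathsf J(c)/W\rfloor,\qquad m=m_1+m_2.$$

With $A=2J$, condition (H1) holds by Lemma 4.2, and (H2) holds by the definition of $m_2$. By (G1), every chain has $m_2$-mass at most $L/25$.

*Removing centers.* We remove centers in batches, in two phases.

First, while some connected subgraph with at most $4\Lambda L$ edges has remaining mass greater than $L$, remove its remaining centers. After this phase, the remaining mass satisfies (H3).

Second, while some $v$ within distance two of a removed center $c$ is not screened for the remaining mass, remove a set $I$ of remaining centers witnessing this. Call the batch containing $c$ the *parent* of $I$. By (4), $m(I)\le2L$. Also, $I\cup\{c\}$ lies in a connected subgraph with at most $\Lambda m(I)+2$ edges.

Thus each batch $I$ comes with a connected subgraph having at most $4\Lambda\min(L,m(I))$ edges. Let $K$ consist of the vertices of $D$ within distance one of a removed center. The remaining mass satisfies Assumption 3.1 on $D'$, which proves 1. Every vertex of $\mathcal N[K]$ is screened, so $D'\cap\mathcal N[K]$ is sparse.

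*Proof of 2.* Select every batch with a center within distance one of $B$. For each, also select successive parents until that lineage has mass at least $L$. This happens at the latest upon reaching a batch of the first phase. Each lineage uses at most $8\Lambda L$ edges. Let $K'$ consist of the vertices of $D$ within distance one of a selected center. It has the required inclusions and distance bound.

Take the union of the subgraphs of the selected batches. A component with selected mass $M_0$ has $M_0\ge L$ and at most $4\Lambda M_0$ edges. Tour it, listing every selected center once and also every $\Lambda$-th vertex of the tour. The list has at most $10M_0$ entries, so it is covered by at most $11M_0/L$ chains.

If $M$ is the total selected mass, the selected centers are thus covered by $p\le11M/L$ chains. Their $m_2$-mass is at most $pL/25\le M/2$. Each unit of $m_1$-mass accounts for $k$ distinct vertices of $K'$. Hence $|K'|\ge kM/2\ge ps/22$, and $K'$ is a droplet.

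*Proof of 3.* Let $\mathbb E_0$ denote expectation under the zero-field measure on $D'$, which is centered. Conclusion 2 of Theorem 3.4 holds under every tilt. So $\log\mathbb E_0e^{v^\top z}\le\|v\|^2$ for $v$ supported on screened vertices. Bounding the coordinates with $|v_j|>1$ trivially,

$$\log\mathbb E_0e^{v^\top z}\le\sum_j\min(|v_j|,v_j^2).$$

The normalizing constant of the tilt by $2Jz_{K'}$ is at least one, by Jensen's inequality. Under the tilted measure, (G2) therefore gives

$$\mathbb E\exp\sum_{i\in K'}|(Jz_{D'})_i|\le\sum_{\sigma\in\{\pm1\}^{K'}}\mathbb E_0e^{(2z_{K'}+\sigma)^\top Jz_{D'}}\le(2e^\lambda)^{|K'|}.$$

Markov's inequality completes the proof. □

### 5.3 Improvement and one-sided transport

Say that a packet $P$ *improves* $x$ if $\mu(x^P)>e^\tau\mu(x)$. Let $\mathcal X$ be the set of configurations improved by some packet.

**Lemma 5.3** (Improvable or soft). *Let $x,y$ disagree everywhere on a droplet $K$. Let $K^\circ\subseteq K$ satisfy $|K\setminus K^\circ|\le N/\lambda$ and*

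$$\sum_{i\in K^\circ}\Big|\sum_{j\notin K}J_{ij}(x_j-y_j)\Big|\le4\lambda N.\tag{13}$$

*Then a packet contained in $K^\circ$ improves $x$ or $y$, or else $y\in\mathcal Y$.*

*Proof.* Suppose no such packet exists. Put $a_i(x)=x_i(h+\sum_{j\notin K}J_{ij}x_j)$. For every packet $P\subseteq K^\circ$,

$$-\sum_{i\in P}a_i(x)\le\frac\tau2+\sum_{i\in P}\sum_{j\in K\setminus P}J_{ij}x_ix_j.$$

Apply this to $P_{a,r}$ with $T=\{i\in K^\circ:a_i(x)<0\}$. Sum over the at most $23N/s$ packets, and integrate over $0\le r\le\|\theta\|_\infty$. By (G3),

$$\sum_{i\in K^\circ}\theta_i(-a_i(x))_+\le C\lambda N\|\theta\|_\infty+C\beta\sqrt{N\mathcal H(K)}.$$

The same holds for $y$. Since $x_i=-y_i$ on $K$, the $i$-th term of (13) equals $|a_i(x)+a_i(y)|$. Moreover,

$$\beta\xi_i(y)=|a_i(y)|\le(-a_i(y))_++(-a_i(x))_++|a_i(x)+a_i(y)|.$$

Consequently,

$$\sum_{i\in K^\circ}\theta_i\xi_i(y)\le\frac{C\lambda\|\theta\|_\infty}\beta N+C\sqrt{N\mathcal H(K)}.$$

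For $\theta_i=1/\alpha_i$, (8) gives $\|\theta\|_\infty\le\beta\lambda^{13/2}$, so the right side is at most $\lambda^8N$. For $\theta\equiv1$, use $\lambda/\beta\le\lambda_0+1$ and $\mathcal H(K)\ge N\log2$. This gives (12) with $C_1=C\lambda_0$. □

**Lemma 5.4** (Transport). *One has $\mu(\mathcal X)\le e^{-L}$, and for every $f$,*

$$\mu(f^2\mathbf 1_{\mathcal X})\le2e^{-L}\mu(f^2)+e^{CWL}\mathcal E_\mu(f).$$

*Proof.* Let $\mathcal X_P$ be the set of configurations improved by $P$. The map $x\mapsto x^P$ is injective, so $\mu(\mathcal X_P)\le e^{-\tau}$ and

$$\mu(f^2\mathbf 1_{\mathcal X_P})\le2e^{-\tau}\mu(f^2)+2\sum_{x\in\mathcal X_P}\mu(x)[f(x)-f(x^P)]^2.$$

Join $x$ to $x^P$ by flipping first the minus spins of $P$ and then its plus spins. Along this path, the field term is at least the smaller of its two endpoint values. By (G1), the interaction term varies by at most $WL$. Every configuration on the path therefore has weight at least $e^{-WL}\mu(x)$.

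Paths have length at most $s$, and each hypercube edge lies on at most $2^s$ of them. The last sum is thus at most $2s2^se^{WL}\mathcal E_\mu(f)$. Sum over the $e^{\tau-L}$ packets, using $\tau\le C\lambda s\le CWL$. □

### 5.4 Proof of Theorem 1.1

Let $X,Y$ be independent with law $\mu$. Use the notation of Section 2.3, with $K=K(D)$ from Lemma 5.2, and put

$$\mathcal B=\{X\in\mathcal X\}\cup\{Y\in\mathcal X\cup\mathcal Y\}.$$

Lemmas 2.1, 5.2 and 5.3, with $K^\circ=K'=K$, show that

$$\mathbb P(\mathcal B\mid\mathcal F)\ge\tfrac12\quad\text{on }\{K\ne\varnothing\}.\tag{14}$$

Let $\mu(f)=0$, and write $\mathcal V=\mathrm{Var}(f(X)\mid\mathcal F)$. On $\{K=\varnothing\}$, the variables $f(X)$ and $f(Y)$ have the same conditional law. Hence

$$\mathbb E[(f(X)-f(Y))^2\mid\mathcal F]\le4\mathcal V.$$

For any variable $F$ and event $\mathcal B$, one has $(\mathbb EF)^2\,\mathbb P(\mathcal B)\le2\mathbb E[F^2\mathbf 1_{\mathcal B}]+2\mathrm{Var}F$. On $\{K\ne\varnothing\}$, (14) therefore gives

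$$\mathbb E[f(X)^2\mid\mathcal F]\le5\mathcal V+4\mathbb E[f(X)^2\mathbf 1_{\mathcal B}\mid\mathcal F].$$

The event $\{K\ne\varnothing\}$ is symmetric in $X,Y$, so its contribution to $\mathbb E(f(X)-f(Y))^2$ is at most $4\mathbb E[f(X)^2;K\ne\varnothing]$. Using independence of $X,Y$, then (G4) and Lemmas 2.1 and 5.4,

$$\begin{aligned}2\mathrm{Var}_\mu f&\le20\,\mathbb E\mathcal V+16\,\mu(f^2\mathbf 1_{\mathcal X})+16\,\mu(\mathcal X\cup\mathcal Y)\,\mu(f^2)\\&\le e^{CWL}\mathcal E_\mu(f)+64e^{-L}\,\mathrm{Var}_\mu f.\end{aligned}$$

Take $L=\lceil10\log n\rceil\ge7$. The last term is absorbed on the left. Since $W\le C\lambda_0\beta\Delta^2\log\Delta$, the gap bound follows.

Finally, (G1) gives $\log(1/\mu_{\min})\le n(1+2h+WL)$. The mixing bound follows from (2). ∎

## 6 Application II: the lattice model

In this section, constants $c$ and the meaning of "large" may depend on $d$ and $\beta$.

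### 6.1 Arbitrary boundary conditions

Let $B_r$ be the $\ell_1$ ball of radius $r$ in $\mathbb Z^d$. For large integer $r$, let $\mu$ be the measure on $B_r$ with free boundary.

**Proposition 6.1.** *For sufficiently small $c>0$ and all large $r$, put $L=\lfloor cr/\log r\rfloor$. With probability at least $1-Ce^{-L}$, the following holds simultaneously for all boundary conditions outside $B_r$. The marginal on $B_{r/4}$ of the resulting Gibbs measure $\pi$ is within $8e^{-L}$ of that of $\mu$ in total variation.*

*Proof.* Assume (G1)–(G4) on $B_r$. Assume also that the sum of $|J_e|$ over edges touching $B_r$ is at most $r^{d+1}$. These events have the stated probability.

The measure $\pi$ is $\mu$ with an additional field $\zeta$ on the sphere of radius $r$. Let $X\sim\pi$ and $Y\sim\mu$ be independent, let $K=K(D)$, and put $w=9\Lambda L$.

We first note that distant fields have little effect. Given $\mathcal F$, remove from the field $2JZ_K+\zeta$ the term $\zeta$ and the contribution of any part of $K$. Suppose the removed field is supported at distance at least $w-2$ from a set $B$. By linear interpolation and Lemma 5.2(1), the law of the spins in $B\cap D'$ changes in total variation by at most

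$$2r^{d+1}4^{\Lambda L-(w-2)/2}\le e^{-L}.\tag{15}$$

*The pinned set rarely reaches $B_{r/2}$.* Suppose $K$ meets $B_{r/2}$, and put $r_j=r/2+2jw$. For small $c$, we have $(1+1/\lambda)^{\lfloor r/(8w)\rfloor}>|B_r|$. So some $j$ with $r_{j+1}\le3r/4$ satisfies

$$|K\cap B_{r_{j+1}}|\le(1+1/\lambda)|K\cap B_{r_j}|.$$

Let $K^\circ=K\cap B_{r_j}$. Lemma 5.2(2) supplies a droplet $K'$ with

$$K\cap B_{r_j+w}\subseteq K'\subseteq K\cap B_{r_{j+1}}.$$

In particular, $|K'\setminus K^\circ|\le|K'|/\lambda$, and no vertex of $K^\circ$ is adjacent to $K\setminus K'$.

Apply (15) with $B=\mathcal N[K^\circ]$, removing $\zeta$ and the contribution of $K\setminus K'$. Lemma 5.2(3) then shows that (13) holds for $(K',K^\circ)$ with conditional probability at least $1/2$. When it holds, Lemma 5.3 shows that $Y\in\mathcal X\cup\mathcal Y$, or that a packet inside $B_{3r/4}$ improves $X$.

Flipping such a packet has the same weight ratio under $\pi$ as under $\mu$. The second alternative therefore has probability at most $e^{-L}$, as in Lemma 5.4. The first has probability at most $2e^{-L}$. Hence

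$$\mathbb P(K\cap B_{r/2}\ne\varnothing)\le6e^{-L}.$$

*Symmetry near the origin.* If $K$ misses $B_{r/2}$, apply (15) with $B=B_{r/4}$, removing the entire field. The zero-field law is invariant under $Z_{D'}\mapsto-Z_{D'}$, which exchanges $X$ and $Y$ on $B_{r/4}$. Their conditional laws there thus differ by at most $2e^{-L}$. Averaging proves the claim. □

### 6.2 Proof of Theorem 1.2

By Borel–Cantelli, the conclusion of Proposition 6.1 holds almost surely for all large $r$. The restriction of any Gibbs measure to $B_r$ is a mixture over boundary conditions. Letting $r\to\infty$, any two Gibbs measures have the same finite marginals. Existence follows by compactness.

For the decay, translate so that $u=0$. Let $\ell=\|v\|_1$ be large, and take $r=\ell^2$. By Proposition 6.1, the infinite-volume covariance and the covariance under the free measure $\mu$ on $B_r$ differ in mean absolute value by at most $Ce^{-cr/\log r}$.

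Apply Section 5 to $\mu$ again, now with $L=\lfloor\ell/(4\Lambda)\rfloor$. On the event of Lemma 5.1, (14) gives $\mathbb P(K\ne\varnothing)\le6e^{-L}$. When $K=\varnothing$, the conditional law of $Z$ is centered, and Lemma 5.2(1) gives $|\mathbb E[Z_0Z_v\mid\mathcal F]|\le4^{-\ell/4}$. Since $\mathrm{Cov}_\mu(x_0,x_v)=2\mathbb E[Z_0Z_v]$, averaging over the disorder yields

$$\mathbb E|\mathrm{Cov}_\mu(x_0,x_v)|\le Ce^{-L}+2\cdot4^{-\ell/4}.$$

This proves the bound for large $\ell$. Decreasing $c$ covers the remaining distances. ∎

## References

[1] GPT-5.6 Sol. Fast mixing of Glauber dynamics in the SK model up to the AT scale. Preprint, August 2026.

[2] A. S. Bandeira, A. El Alaoui, and A. Rödder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813, 2026.

[3] V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

[4] J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A*, 11, 1978.

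[5] F. L. Toninelli. About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhys. Lett.*, 60, 2002.

[6] P. Lopatto. Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model. arXiv:2604.11921, 2026.

[7] G. Parisi, F. Ricci-Tersenghi, and T. Rizzo. Diluted mean-field spin-glass models at criticality. *J. Stat. Mech.*, 2014.

[8] R. R. P. Singh and A. P. Young. de Almeida–Thouless instability in short-range Ising spin-glasses. arXiv:1705.01164, 2017.

[9] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.*, 22, 1994.

[10] H. von Dreifus, A. Klein, and J. F. Perez. Taming Griffiths' singularities: infinite differentiability of quenched correlation functions. *Comm. Math. Phys.*, 170, 1995.

[11] A. El Alaoui, R. Eldan, R. Gheissari, and A. Piana. Fast relaxation of the random field Ising dynamics. *Ann. Probab.*, 54, 2026.

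[12] Y. Han. Glauber dynamics for random field Ising models on bounded degree graphs and MLSI. arXiv:2605.02002, 2026.

[13] K. Liu, S. Mohanty, A. Rajaraman, and D. X. Wu. Fast mixing in sparse random Ising models. In *FOCS*, 2024.

[14] C. Efthymiou and K. Zampetakis. On sampling diluted spin-glasses with unbounded interactions. arXiv:2603.22432, 2026.

[15] A. Galanis and D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.

[16] J. K. Percus. Correlation inequalities for Ising spin lattices. *Comm. Math. Phys.*, 40, 1975.

[17] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276, 2019.

[18] J. Fröhlich and J. Z. Imbrie. Improved perturbation expansion for disordered systems: beating Griffiths singularities. *Comm. Math. Phys.*, 96, 1984.

[19] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

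[20] J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. *Comm. Pure Appl. Math.*, 77, 2024.

[21] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24, 1995.

[22] A. V. Kostochka. The number of spanning trees in graphs with a given degree sequence. *Random Structures Algorithms*, 6, 1995.

[23] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182, 2022.

[24] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.
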